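\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\err}{\mathrm{err}}

\begin{document}

\title{Note on Tracking in Noisy Group Testing: Exact Asymptotics and Sliding Window Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For group testing with false positives and dilution, Sejdinovic and Johnson computed the information that a test carries about some of the defective items when the others are known. We show that this quantity determines how well one can track a defective set which changes during testing. For Bernoulli pools and an arbitrary distribution of the time spent defective, we find the exact asymptotic fraction of current defectives that must be missed. We then attain it with an online decoder which starts from the initial state and runs in linear time. The gap between efficient and optimal decoding seen in the static problem therefore disappears. When turnover is slow we also find the optimum over all nonadaptive designs. It is half that of the best Bernoulli design, and it is smaller by a logarithmic factor precisely when there are no false positives.
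\end{abstract}

\section{Introduction and Problem Outline}

Group testing, which goes back to Dorfman \cite{Dorfman}, looks for $K$ defective items among $N$ by testing them in pools. Its sharp results (cf. \cite{AJS} and references therein) concern a defective set that stays fixed until the last test is done. In disease surveillance or network monitoring, however, items become defective and recover while the tests go on. We ask what fraction of the \emph{current} defectives can be known at a given moment.

Changing defective sets have been studied in the context of epidemic control. There, order-optimal numbers of tests are known for finding all of each day's new infections \cite{SNFD}, and the effect of a limited testing budget on the spread of infection has been analysed \cite{AU}. Message passing for time-varying signals has also been developed in compressed sensing \cite{ZS}. We know of no earlier exact determination of the tracking error in group testing.

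We work with the noise model of Sejdinovic and Johnson \cite{SJ}, which combines two models of Atia and Saligrama \cite{AS}.
\begin{enumerate}
\item \textbf{False positives}: with probability $q$, a test is positive whatever its pool contains.
\item \textbf{Dilution}: each defective in the pool independently escapes notice with probability $u$.
\end{enumerate}
To these we add turnover of the defective set. Logarithms are natural, and $0^0=1$.

\begin{definitn}\label{def:model}
Fix $q,u\in[0,1)$ and a random variable $L>0$ with mean $1/\rho$. Let $K\to\infty$ and $\Lambda=\log(N/K)\to\infty$. The unit of time is $n=K\Lambda$ tests, so test $t\geq1$ takes place at time $t/n$.

Each item carries an independent Poisson process of \emph{episodes} on $\mathbb{R}\times(0,\infty)$, with intensity $(K/N)\mu$, where
\[
\mu(db,d\ell)=\rho\,db\,\PP(L\in d\ell).
\]
An episode of \emph{type} $(b,\ell)$ has lifetime $\ell$ and is \emph{active} during $[b,b+\ell]$. The defective set $S(s)$ consists of the items with an active episode at time $s$.

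A \emph{design} $\mathbf{X}$ is a sequence of pools $X_t\subseteq\{1,\dots,N\}$, independent of the episodes and of the noise. Given the design and the episodes, the outcomes $Y_t\in\{0,1\}$ are independent, and $Y_t=0$ with probability $(1-q)u^{J_t}$. Here $J_t$ counts the episodes on items of $X_t$ that are active at time $t/n$. In the \emph{Bernoulli design}, each item joins each pool independently with probability $\alpha/K$.

A \emph{tracker} knows the parameters and $S(0)$. At each time $s$ it uses the pools and outcomes so far to produce a list $\hat S(s)$ of at most $K$ items. Its error up to time $\tau$ is
\begin{equation}
\err_\tau=\frac{1}{\tau K}\int_0^\tau\E|S(s)\setminus\hat S(s)|\,ds .
\end{equation}
\end{definitn}

Thus about $K$ items are defective at any time, and new episodes bring about $\rho$ nats of uncertainty per test. An item with two simultaneous episodes counts twice in $J_t$, a convention which concerns a vanishing fraction of the defectives. We always let $N\to\infty$ before $\tau\to\infty$.

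The main object of \cite{SJ} is $I(X_{(i)};X_{(K-i)},Y)$, the information that a Bernoulli test gives about $i$ defectives when the other $K-i$ are known. We write $I(x)$ for its limit as $i/K\to x$. Two observations in \cite{SJ} motivate our question.

First, for fixed $i$ this information gains a factor $\log K$ when $q=0$. It was inferred in \cite[Theorem 2(ii)]{SJ} that $\mathcal{O}(K\log N/\log K)$ tests then suffice. That cannot hold in general, since for $K=\sqrt N$ it is below the counting bound $\log_2\binom NK$. One may ask whether the logarithm has some other operational meaning.

Second, belief propagation was found to need many more tests than the information theoretic estimate. A gap of this kind remains in the best known static results for Bernoulli designs, even without noise.

\begin{thm}[\cite{SC16,TAS,NZ,SC18}]\label{thm:static}
Let $q=u=0$ and $K=N^{\theta+o(1)}$ with $0<\theta<1$. Let the defective set be a uniformly random, unchanging set of size $K$, and use Bernoulli pools that are positive with probability $1/2$. Fix $\epsilon>0$. With high probability, $(1+\epsilon)n/\log2$ tests determine the set up to $o(K)$ errors, while $(1-\epsilon)n/\log2$ tests do not allow a positive fraction of it to be found. Separate decoding of items, which takes polynomial time, makes $o(K)$ errors with $(1+\epsilon)n/(\log2)^2$ tests.
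\end{thm}

There is evidence that, for small $\theta$, no efficient decoder closes this gap \cite{CGHWZ}. We quote Theorem \ref{thm:static} only for comparison.

Our main result is a formula for the optimal long-run error $x^*$ of the Bernoulli design. Let $m(\ell)=\rho\,\E[L\mathbf{1}\{L\leq\ell\}]$, the fraction of active episodes with lifetime at most $\ell$. Then $x^*\in[0,1]$ is the solution of
\begin{equation}\label{eq:main}
I(x^*)=\psi:=\inf_{\ell\geq0}\bigl\{\rho\,\PP(L>\ell)+I(m(\ell))\bigr\}.
\end{equation}
The two terms are the costs, in nats per test, of naming the long episodes and of treating the short ones as noise.

In Section \ref{sec:bounds} we prove that no tracker improves on $x^*$ (Theorem \ref{thm:converse}), and we give a bound valid for every design. The link between a causal error and an information rate is in the spirit of Duncan's theorem \cite{Duncan} and of all-or-nothing arguments such as \cite{NZ}. The sum over overlaps in Lemma \ref{lem:entropy} is a device from multiple access resolvability \cite{Steinberg}.

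In Section \ref{sec:window} we attain $x^*$ in linear time (Theorem \ref{thm:tracker}). The mechanism is that of spatial coupling \cite{KRU}, which has been built into pooling designs \cite{CGHL,CHH} and multiple access schemes \cite{TS}, and is often analysed through a potential function \cite{YJNP}. Here the design has no structure, and the coupling comes from the passage of time. Finally we optimise over all designs as $\rho\to0$ (Theorem \ref{thm:slow}), where the logarithm of \cite{SJ} reappears in the detection delay.

\section{Asymptotic Bounds}\label{sec:bounds}

Write $h$ for binary entropy and $d(\cdot\|\cdot)$ for binary relative entropy. For $x\in[0,1]$, let $\PP_x$ be the law of a pair $(A,Y)$ in which $A$ is Poisson with mean $\alpha(1-x)$ and
\[
\PP_x(Y=0\mid A=a)=z_a(x):=(1-q)u^ae^{-\alpha(1-u)x}.
\]
Here $A$ counts the known defectives in a pool, and an independent Poisson($\alpha x$) number of unknown ones has been averaged out. Let $\PP_x^+$ be the same law with $uz_a$ in place of $z_a$, which corresponds to one extra defective. Then
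\[
I(x)=\HH(x)-\HH(0),\qquad\HH(x):=\E_x h(z_A(x)).
\]
Put $\bar I(x)=\sup_{\alpha>0}I(x)$, and extend these functions as constants beyond $x=1$.

To describe their behaviour near zero, define $\lambda$ and $c_\alpha$ by
\begin{align*}
q>0:&\quad\lambda(x)=1,& c_\alpha&=\alpha\,\E_0\,d(uz_A(0)\|z_A(0)),\\
q=0:&\quad\lambda(x)=\log\tfrac1x,& c_\alpha&=\alpha e^{-\alpha}(1-u),
\end{align*}
and let $\bar c=\sup_\alpha c_\alpha$. For $q=0$, the constant $c_\alpha$ is that of the lower bound in \cite[Lemma 3]{SJ}.

\begin{lemma}\label{lem:curve}
The function $I$ is continuous, concave and strictly increasing on $[0,1]$. For $0<x\leq1$ its derivative is
\begin{equation}\label{eq:g}
g(x)=\alpha\,\E_x\,d(uz_A(x)\|z_A(x)).
\end{equation}
Moreover $\bar c<\infty$, and as $x\to0$,
\[
g(x)\sim c_\alpha\lambda(x),\quad I(x)\sim c_\alpha x\lambda(x),\quad\bar I(x)\sim\bar c\,x\lambda(x).
\]
\end{lemma}
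\begin{IEEEproof}
Differentiating both the Poisson weights and $z_a(x)$ gives
\[
\HH'(x)=\alpha\E_x\bigl[h(z_A)-h(uz_A)+(uz_A-z_A)h'(z_A)\bigr],
\]
where terms with $z_A=0$ vanish. This is \eqref{eq:g}, and it is positive. For $x<x'$ we have $z_a(x')=\E z_{a+B}(x)$, with $B$ Poisson of mean $\alpha(x'-x)$. Joint convexity of $d$ then gives $g(x')\leq g(x)$.

We next use $d(uz\|z)\leq(1-u)^2z/(1-z)$. If $q>0$, it shows that $g(0)=c_\alpha\leq\alpha e^{-\alpha(1-u)}/q$, which is bounded in $\alpha$. Also $g$ is continuous at $0$ and $I(x)\leq c_\alpha x$, and the claims follow.

If $q=0$ and $x\leq1/2$, the terms of \eqref{eq:g} with $A\geq1$ contribute at most $\alpha e^{-\alpha(1-u)/2}$. For $A=0$,
\begin{align*}
d(uz_0\|z_0)&=-(1-u)\log(1-z_0)+\mathcal{O}(1)\\
&=(1-u)\log(1/x)+\mathcal{O}(1+|\log\alpha|).
\end{align*}
Hence $g(x)=\alpha e^{-\alpha(1-x)}(1-u)\log(1/x)+\mathcal{O}(1)$, uniformly in $\alpha$. Integrating completes the proof.
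\end{IEEEproof}

Letting $\ell\to\infty$ shows that $\psi\leq I(1)$, so \eqref{eq:main} has a unique solution.

We will divide time into \emph{cells} of a fixed length $\delta$, cell $k$ being $((k-1)\delta,k\delta]$. An episode \emph{covers} an interval if it is active throughout it. The types covering an interval of length $y$ have $\mu$-measure $1-\kappa(y)$, where
\[
\kappa(y)=\rho\,\E\min\{L,y\}\leq\rho y,
\]
and $\kappa(y)\sim\rho y$ as $y\to0$. Episodes start, and also end, at rate $\rho K$.

Fix $\tau$, and disregard episodes that do not meet $[0,\tau]$. Call the remaining configuration \emph{regular} if:
\begin{enumerate}
\item[(a)] it has at most $(2+\rho\tau)K$ episodes;
\item[(b)] only $o(K)$ of them share their item with another;
\item[(c)] uniformly in $s\in[0,\tau]$ and $\ell\geq0$, the number active at $s$ with lifetime above $\ell$ is $(1-m(\ell)+o(1))K$.
\end{enumerate}
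For a suitable fixed choice of the error terms, this has probability $1-o(1)$. Indeed (a) is the law of large numbers, the count in (b) has mean $\mathcal{O}(K^2/N)$, and (c) is the Glivenko--Cantelli theorem for the vectors $(b,b+\ell,\ell)$. All estimates below are uniform over regular configurations.

\begin{lemma}\label{lem:poisson}
Use the Bernoulli design. Fix a regular configuration, a test $t$ and a set $G\subseteq S(t/n)$. Put $A_t=|X_t\cap G|$ and $x=(1-|G|/K)^+$. Then $(A_t,Y_t)$ has law within $o(1)$ of $\PP_x$ in total variation. If we condition on $i\in X_t$, where $i\notin G$ has exactly one active episode, the law is within $o(1)$ of $\PP_x^+$.
\end{lemma}
\begin{IEEEproof}
By (b), with probability $1-o(1)$ the pool contains no item with several episodes, apart perhaps from $i$. By (c), the numbers of pooled defectives inside and outside $G$, not counting $i$, are independent binomials with means $\alpha(1-x)+o(1)$ and $\alpha x+o(1)$. Now apply the Poisson approximation to the binomial.
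\end{IEEEproof}

For binary $Y$, the entropy $H(Y|A)$ is uniformly continuous in the joint law, whatever the alphabet of $A$ \cite{AF}. We may therefore use Lemma \ref{lem:poisson} to compute conditional entropies up to $o(1)$.

\begin{lemma}\label{lem:entropy}
For the Bernoulli design, the vector $\mathbf{Y}$ of outcomes up to time $\tau$ satisfies
\[
H(\mathbf{Y}|\mathbf{X})\geq n\tau(\HH(0)+\psi)-o(n).
\]
\end{lemma}
\begin{IEEEproof}
Let $\omega$ be the list of the types of the $M$ episodes. Given $\omega$, their items are independent and uniform. Let $P$ be the conditional law of $\mathbf{Y}$ given $\mathbf{X}$ and $\omega$. Then $H(\mathbf{Y}|\mathbf{X})\geq\E[-\log P(\mathbf{Y})]$. The integrand is nonnegative, so it suffices to bound it with high probability.

Fix a regular configuration, and let $\mathcal{A}$ be the set of its items. The law $P$ is an average over all $N^M$ assignments of items to episodes. Grouping the assignments by the set $D$ of items of $\mathcal{A}$ that they use, we get
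\[
P=\sum_{D\subseteq\mathcal{A}}w_DQ_D,\qquad w_D\leq\Bigl(\frac MN\Bigr)^{|D|}\leq e^{\mathcal{O}(K)-|D|\Lambda}.
\]
Each $Q_D$ is a probability law which does not depend on the columns of $\mathbf{X}$ indexed by $\mathcal{A}\setminus D$.

Given all the other columns and the fixed configuration, $\mathbf{Y}$ has law $P_D(\mathbf{y})=\prod_t\PP(y_t\mid X_t\cap D)$. Hence $\E[Q_D(\mathbf{Y})/P_D(\mathbf{Y})]\leq1$. For $\epsilon\in(0,1)$, Markov's inequality gives $Q_D(\mathbf{Y})\leq e^{\epsilon n}P_D(\mathbf{Y})$, except with probability $e^{-\epsilon n}$.

Next, $-\log P_D(\mathbf{Y})=\sum_t\xi_t$, where the $\xi_t$ are independent, $\xi_t\geq0$ and $\E\xi_t^2\leq2$. Thus $\E e^{-v\xi_t}\leq\exp(-v\E\xi_t+v^2)$ for $v\geq0$. So the sum falls $\epsilon n$ below its mean with probability at most $e^{-\epsilon^2n/(4\tau)}$. The outcome $Y_t$ depends on $X_t\cap D$ only through the number of active episodes there. Therefore (b) and Lemma \ref{lem:poisson} give $\E\xi_t=\HH(x_{D,t})+o(1)$, where
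\[
x_{D,t}=(1-|D\cap S(t/n)|/K)^+ .
\]
There are only $e^{\mathcal{O}(K)}=e^{o(n)}$ sets $D$. Consequently, with probability $1-o(1)$,
\begin{equation}\label{eq:minD}
-\log P(\mathbf{Y})\geq\min_D\Bigl\{|D|\Lambda+\sum_t\HH(x_{D,t})\Bigr\}-3\epsilon n .
\end{equation}

To bound the minimum, we spread the cost $\Lambda$ of each episode over its lifetime. Let $D_t$ be the set of episodes on $D$ that are active at test $t$. An episode $e$ of lifetime $\ell_e$ is active in at most $n\ell_e+1$ tests. So by (b), $|D|\Lambda\geq\sum_tC_t-o(n)$, where
\[
C_t=\frac1K\sum_{e\in D_t}\min\{g(\epsilon),1/\ell_e\}.
\]
Fix $t$, and put $x=\max\{x_{D,t},\epsilon\}$, $v=g(x)\leq g(\epsilon)$ and $\ell=1/v$. We have $|D_t|\geq K(1-x)$, and so
\begin{align*}
C_t&\geq v(1-x)-\frac1K\sum_{e\text{ active}}(v-1/\ell_e)^+\\
&=v(1-x)-\rho\,\E(vL-1)^++o(1)\\
&=g(x)(m(\ell)-x)+\rho\,\PP(L>\ell)+o(1).
\end{align*}
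The second line uses (c) and $(v-1/\ell_e)^+=\int_0^v\mathbf{1}\{\ell_e>1/y\}\,dy$. By concavity, $g(x)(m(\ell)-x)\geq I(m(\ell))-I(x)$ and $I(x)\leq I(x_{D,t})+I(\epsilon)$. It follows that
\[
C_t+\HH(x_{D,t})\geq\HH(0)+\psi-I(\epsilon)-o(1).
\]
Substitute this into \eqref{eq:minD} and let $\epsilon\to0$.
\end{IEEEproof}

A good tracker would make the coming outcomes more predictable than Lemma \ref{lem:entropy} allows. This gives the converse.

\begin{thm}\label{thm:converse}
With the Bernoulli design, every tracker satisfies
\[
\liminf_{N\to\infty}I(\err_\tau)\geq\psi-1/\tau .
\]
In particular, the long-run error is at least $x^*$.
\end{thm}
\begin{IEEEproof}
We may assume that the tracker is deterministic. Let $\tau/\delta$ be an integer. In each cell $k$, choose a time $s_k$ at which $e_k=\E|S(s_k)\setminus\hat S(s_k)|/K$ is at most its average over the cell. Let $G_{k+1}$ consist of the items of $\hat S(s_k)$ with an episode covering cell $k+1$. Then
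\[
\E|G_{k+1}|\geq K(1-e_k-2\rho\delta-o(1)).
\]
Given $\mathbf{X}$, reveal $S(0)$ and then the outcomes in order, revealing $G_{k+1}$ just before cell $k+1$. We bound $H(\mathbf{Y}|\mathbf{X})$ by the chain rule. The set $S(0)$ has entropy at most $n+K$, and the first cell costs at most $\delta n$. Each $G_{k+1}$ is a subset of a known list, so it costs at most $K\log2=o(n)$.

The pool and the noise of a test in cell $k+1$ are independent of the episodes and of $G_{k+1}$. By Lemma \ref{lem:poisson} with $G=G_{k+1}$, its outcome costs at most $\E\HH(1-|G_{k+1}|/K)+o(1)$. As $\HH$ is concave and nondecreasing,
\[
H(\mathbf{Y}|\mathbf{X})/n\leq1+\delta+\tau\HH(\err_\tau+2\rho\delta)+o(1).
\]
Compare with Lemma \ref{lem:entropy} and let $\delta\to0$.
\end{IEEEproof}

For an arbitrary design, we instead bound the number of episodes that can be listed at a given age.

\begin{lemma}\label{lem:any}
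For every design, every tracker and every $y\in[0,1]$,
\[
\liminf_{N\to\infty}\err_\tau\geq\int_0^y\Bigl(\PP(\rho L>x)-\frac{\bar I(x)}{\rho}\Bigr)dx-\frac1{\rho\tau}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume that $\rho\tau>1$ and that the design and tracker are deterministic. Choose $\delta$ and $s_k$ as in the previous proof. Let $B_k$ be the set of items with an episode starting in cell $k$. These sets are independent of each other and of $S(0)$, and $H(B_k)\geq\Lambda\E|B_k|-\mathcal{O}(K)$.

Fix $j\geq1$. Given $S(0)$, reveal the following for $k=1,\dots,\tau/\delta$ in turn:
\begin{enumerate}
\item the number of episodes of each item that cover all of the cells $k-j,\dots,k$;
\item the outcomes in cell $k$;
\item the set $B_{k-j}$, if $k>j$.
\end{enumerate}
The mutual information between these data and the episodes is at least $\sum_{k>j}H(B_{k-j})$. We bound it above by the chain rule.

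The counts in step 1 have expected sum at most $K$. They vanish outside $S(0)\cup B_1\cup\dots\cup B_{k-j-1}$, a known set of expected size $\mathcal{O}(K)$. Writing them in unary shows that step 1 contributes $\mathcal{O}(K)$.

In step 2, let $A_t$ be the sum of these counts over $X_t$. Then $A_t$ and $J_t-A_t$ are independent Poisson variables with means $\alpha_t(1-x)$ and $\alpha_tx$, where $\alpha_t=K|X_t|/N$ and $x=\kappa((j+1)\delta)$. Thus test $t$ contributes at most
\[
H(Y_t|A_t)-H(Y_t|J_t)\leq\bar I(\rho(j+1)\delta).
\]

A random set of expected size $v$ has entropy at most $Nh(v/N)\leq v\Lambda+K$. Since $\hat S(s_k)$ is known before step 3, that step contributes at most $\Lambda\E|B_{k-j}\setminus\hat S(s_k)|+2K$. Combining the bounds and dividing by $\Lambda$ gives
\begin{equation}\label{eq:age}
\sum_{k>j}\E|B_{k-j}\cap\hat S(s_k)|\leq\tau K\bar I(\rho(j+1)\delta)+o(K).
\end{equation}

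An episode that starts in cell $k-j$ and has lifetime above $(j+1)\delta$ is active at $s_k$. For $k>j_0$, the expected number of items with such an episode for some $1\leq j\leq j_0$ is $K\rho\delta\sum_{j=1}^{j_0}\PP(L>(j+1)\delta)-o(K)$. Subtracting those that are listed, by means of \eqref{eq:age}, we obtain
\begin{multline*}
\err_\tau\geq\delta\sum_{j=1}^{j_0}\Bigl[\Bigl(1-\frac{j_0\delta}{\tau}\Bigr)\rho\,\PP(L>(j+1)\delta)\\
-\bar I(\rho(j+1)\delta)\Bigr]-o(1).
\end{multline*}
Let $N\to\infty$, and then $\delta\to0$ with $\rho j_0\delta\to y$.
\end{IEEEproof}

\section{Sliding Window Reconstruction}\label{sec:window}

We return to the Bernoulli design and build a tracker from two tests on single items. The first finds out when an item is defective. Its error probability is $o(1)$ per item, which is enough for the $\mathcal{O}(K)$ items with episodes. The second rejects the far more numerous items without episodes.

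For random quantities, $o(K)$ is meant in probability. Two random sets are \emph{close} if their symmetric difference has size $o(K)$. In the next two lemmas, the cells may be any disjoint intervals of length $\delta$ in $(0,\tau]$, and only the tests inside them are used.

Put $z=z_0(1)$. We \emph{flag} an item in a cell if it belongs to at least $\alpha\delta\Lambda(1-uz-\zeta)$ positive tests of that cell, where $\zeta\to0$ sufficiently slowly with $N$.

\begin{lemma}\label{lem:flag}
Fix a cell. For all but $o(K)$ of the items with an episode, the item is flagged in the cell if and only if it has an episode covering the cell.
\end{lemma}
\begin{IEEEproof}
Fix a regular configuration. Consider an item with a single episode, active for a fraction $f$ of the cell. Its number of positive tests is a sum of independent indicators. By Lemma \ref{lem:poisson} with $G=\emptyset$, this sum has mean
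\[
\alpha\delta\Lambda\bigl(1-uz-(1-f)(1-u)z+o(1)\bigr)
\]
and variance $\mathcal{O}(\Lambda)$. Choose $\zeta$ to dominate both the $o(1)$ term and $\Lambda^{-1/2}$. By Chebyshev's inequality, the flag is correct with probability $1-o(1)$ if $f=1$ or $f\leq1-\sqrt\zeta$. Any other episode starts or ends within $\delta\sqrt\zeta$ of an end of the cell, and the expected number of such episodes is $o(K)$.
\end{IEEEproof}

The second test adds up the scores
\begin{equation}\label{eq:phi}
\phi_x(a,1)=\log\frac{1-uz_a(x)}{1-z_a(x)},\quad\phi_x(a,0)=\log\max\{u,\eta\}.
\end{equation}
These are the limiting test-to-item messages of the belief propagation algorithm of \cite{SJ}, when $a$ items in the pool are known to be defective and the others have prior probability $xK/N$. The small constant $\eta\in(0,1)$ is needed only when $u=0$. For $x>0$ the function $\phi_x$ is bounded, and
\begin{equation}\label{eq:moments}
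\E_x^+\phi_x(A,Y)\geq g(x)/\alpha,\qquad\E_xe^{\phi_x(A,Y)}\leq1+\eta .
\end{equation}

\begin{lemma}\label{lem:score}
Fix a finite family $\mathcal{C}$ of cells. For each $c\in\mathcal{C}$, fix a set of types covering $c$, of measure $1-x_c$, and let $G_c$ be the set of items with an episode of such a type. Let $\hat G_c$ be close to $G_c$; it may depend on the data in any way. Suppose that
\[
\delta\sum_{c\in\mathcal{C}}g(x_c)\geq1+5\gamma
\]
for some $\gamma>0$, and take $\eta<\gamma/(\alpha\delta|\mathcal{C}|)$. Say that item $i$ \emph{passes} if
\[
\sigma_i:=\sum_{c\in\mathcal{C}}\ \sum_{\substack{t/n\in c\\ i\in X_t}}\phi_{x_c}\bigl(|X_t\cap\hat G_c\setminus\{i\}|,Y_t\bigr)\geq(1+3\gamma)\Lambda .
\]
Then all but $o(K)$ of the items with an episode covering every cell of $\mathcal{C}$ pass, and only $o(K)$ items without episodes pass.
\end{lemma}
\begin{IEEEproof}
Since $x_c\geq\kappa(\delta)>0$, the scores are bounded. Let $\sigma_i^*$ be defined like $\sigma_i$, with $G_c$ in place of $\hat G_c$. With high probability the configuration is regular and $|G_c|=(1-x_c+o(1))K$ for all $c$. Fix such a configuration, so that the tests are independent.

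Suppose that $i$ has a single episode, covering every cell of $\mathcal{C}$. By Lemma \ref{lem:poisson} and \eqref{eq:moments}, $\sigma_i^*$ has mean at least $(1+5\gamma-o(1))\Lambda$ and variance $\mathcal{O}(\Lambda)$. So $\sigma_i^*\geq(1+4\gamma)\Lambda$ for all but $o(K)$ such items.

If $i$ has no episode, its column is independent of the outcomes and of the other columns. Lemma \ref{lem:poisson} and \eqref{eq:moments} then give, for large $N$,
\[
\E e^{\sigma_i^*}\leq\Bigl(1+\frac{\alpha}{K}(\eta+o(1))\Bigr)^{|\mathcal{C}|(\delta n+1)}\leq e^{\gamma\Lambda}.
\]
The expected number of these items with $\sigma_i^*\geq(1+2\gamma)\Lambda$ is thus at most $Ne^{-(1+\gamma)\Lambda}=o(K)$.

It remains to show that $|\sigma_i-\sigma_i^*|<\gamma\Lambda$ for all but $o(K)$ items. View the design up to time $\tau$ as a binary matrix. It has at most $2^{\tau n}e^{n+K}$ submatrices with at most $K$ columns. A submatrix with at most $\beta Kn$ entries contains $\nu n$ or more ones with probability at most $(e\alpha\beta/\nu)^{\nu n}$. For each $\nu>0$, a union bound therefore succeeds once $\beta$ is small. Hence any submatrix with at most $K$ columns and $o(Kn)$ entries, however it is chosen, contains $o(n)$ ones.

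We use this fact twice. First, the $o(K)$ items of $\bigcup_c(\hat G_c\triangle G_c)$ lie in only $o(n)$ tests. Second, any $K$ items have only $o(n)$ incidences with those tests. So for each $\nu>0$, only $o(K)$ items lie in $\nu\Lambda$ or more of them. All other tests contribute equally to $\sigma_i$ and $\sigma_i^*$, and the scores are bounded.
\end{IEEEproof}

We now decide which episodes to look for. Consider a window made of the cells $1,\dots,w$. The \emph{trace} of a type is the set of cells of the window that it covers, which is an interval. A \emph{template} is a family $\mathcal{D}$ of nonempty traces. Its \emph{profile} is
\[
x_k=1-\mu\{\text{types whose trace is in }\mathcal{D}\text{ and contains }k\}.
\]
We need a template which can be decoded from its own shift by one cell.

\begin{lemma}\label{lem:template}
For each $\epsilon>0$ there exist $\delta\leq\epsilon/\rho$, $w\geq1$ and a template $\mathcal{D}$ such that $x_w\leq x^*+\epsilon$ and
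\begin{equation}\label{eq:slide}
\delta\sum_{k\in R,\ k<w}g(x_{k+1})>1\qquad\text{for all }R\in\mathcal{D}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $x^*+\epsilon\geq1$, the empty template will do. Otherwise write $\kappa=\kappa(\delta)$, and note that $\delta g(\kappa)\leq\delta I(\kappa)/\kappa\to0$ as $\delta\to0$. By \eqref{eq:main} we can choose $\ell$, then $\gamma>0$, then $\delta$, so that $\delta g(\kappa)<\gamma$ and
\[
\psi':=(1+\gamma)\rho\,\PP(L>\ell)+I(m(\ell)+\kappa)<I(x^*+\epsilon).
\]
For a measurable set $\Gamma$ of types, let $1-x_k(\Gamma)$ be the measure of the types in $\Gamma$ that cover cell $k$. Thus $x_k(\Gamma)\geq\kappa$. Define
\[
\Psi_w(\Gamma)=(1+\gamma)\mu(\Gamma)+\delta\sum_{k=1}^wI(x_k(\Gamma)).
\]
In minimising $\Psi_w$, we may discard types with empty trace. Then $\Psi_w$ is a concave function of the masses that $\Gamma$ gives to the finitely many traces. These masses range over a box, so the minimum $\Phi_w$ is attained at a vertex. In other words, some minimiser $\Gamma_w$ is given by a template $\mathcal{D}_w$, which we may take to contain only traces of positive mass.

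Removing a small mass of a trace $R\in\mathcal{D}_w$ cannot lower $\Psi_w$. Hence
\[
\delta\sum_{k\in R}g(x_k(\Gamma_w))\geq1+\gamma .
\]
The sum in \eqref{eq:slide} includes every term of this sum but the first, and that term is at most $\delta g(\kappa)<\gamma$. So each $\mathcal{D}_w$ satisfies \eqref{eq:slide}.

It remains to choose $w$. With $\Phi_0=0$, we have
\begin{align*}
\Phi_w&=\Psi_{w-1}(\Gamma_w)+\delta I(x_w(\Gamma_w))\\
&\geq\Phi_{w-1}+\delta I(x_w(\Gamma_w)).
\end{align*}
If $x_w(\Gamma_w)>x^*+\epsilon$ for every $w$, then $\Phi_w\geq w\delta I(x^*+\epsilon)$ for every $w$. Now let $\Gamma$ consist of the types that meet $[0,w\delta]$ and have lifetime above $\ell$. Then $\mu(\Gamma)\leq1+w\delta\rho\,\PP(L>\ell)$ and $x_k(\Gamma)\leq m(\ell)+\kappa$. This gives $\Phi_w\leq1+\gamma+w\delta\psi'$, a contradiction for large $w$.
\end{IEEEproof}

\begin{thm}\label{thm:tracker}
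For the Bernoulli design and any $\epsilon,\tau>0$, there is a tracker with
\[
\limsup_{N\to\infty}\err_\tau\leq x^*+2\epsilon .
\]
Its expected work per unit time is $\mathcal{O}(N\Lambda)$, with a constant independent of $\tau$. This is linear in the total size of the pools.
\end{thm}
\begin{IEEEproof}
Take $\delta$, $w$ and $\mathcal{D}$ from Lemma \ref{lem:template}. Step $r$ takes place at the end of cell $r$. Its window consists of the last $w$ cells, with cell $r-w+k$ in position $k$, and traces are taken in this window. Call an episode \emph{due} at step $r$ if it started by time $0$ or its trace is in $\mathcal{D}$.

For a cell $c\geq1$ of the window, let $G_{r,c}$ be the set of items with a due episode covering $c$. The corresponding types form a deterministic set, of measure $1-x_{r,c}$, say. If $c$ is in position $k$, then $x_{r,c}\leq x_k$.

Step $r$ computes estimates $\hat G_{r,c}$ as follows.
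\begin{enumerate}
\item For each $R\in\mathcal{D}$ whose cells all lie after time $0$, run the test of Lemma \ref{lem:score} on the cells of $R$ other than cell $r$, using the sets $\hat G_{r-1,c}$. Keep the items that pass and whose flags in the window are exactly $R$.
\item Keep also the items of $S(0)$.
\item Let $\hat G_{r,c}$ be the set of kept items flagged in $c$.
\end{enumerate}

We show by induction on $r$ that $\hat G_{r,c}$ is close to $G_{r,c}$. At $r=1$ no earlier estimate is needed, since \eqref{eq:slide} excludes $R=\{w\}$. In general, a cell in position $k<w$ was in position $k+1$ at the previous step. As $g$ is nonincreasing, \eqref{eq:slide} and the induction hypothesis supply the assumptions of Lemma \ref{lem:score}.

That lemma shows that only $o(K)$ items without episodes are kept. By (b) and Lemma \ref{lem:flag}, all but $o(K)$ of the other items have a single episode and correct flags. If this episode started by time $0$, the item is in $S(0)$ and is kept. If it started later, the flags give its trace. The item is then rejected if the trace is not in $\mathcal{D}$, and is kept, with $o(K)$ exceptions, if it is. This completes the induction, which has only a bounded number of steps.

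During cell $r+1$ the tracker lists $\hat G_{r,r}$, and during cell $1$ it lists $S(0)$. Cutting these lists to $K$ items removes only $o(K)$. An item of $S(s)\setminus G_{r,r}$, for $s$ in cell $r+1$, has an episode of one of two kinds. Either it started in cell $r+1$, or it is active at time $r\delta$ without being a due episode that covers cell $r$. These types have measure at most $\rho\delta+x_w\leq x^*+2\epsilon$. In cell $1$ only the first kind arises. The variables $|S(s)|/K$ are uniformly integrable, so the $o(K)$ errors are also negligible in expectation.

Finally, each step reads the pools in its window a bounded number of times.
\end{IEEEproof}

The theorem also covers a population that starts with no defectives. The tracker can simulate the episodes that would have started before time $0$, and add their effect to the outcomes. This reproduces Definition \ref{def:model} with $S(0)$ known.

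As an example, suppose that every episode has the same lifetime $1/\rho$. Then \eqref{eq:main} becomes
\begin{equation}
I(x^*)=\min\{\rho,I(1)\}.
\end{equation}
So the number of undetected defectives is asymptotically that $i$ for which $I(X_{(i)};X_{(K-i)},Y)$ balances the incoming uncertainty. Every point of the curve computed in \cite{SJ} thus has an operational meaning.

For $q=u=0$ and $\alpha=\log2$, we have $I(x)=2^{x-1}h(2^{-x})$. A positive fraction of the defectives can then be tracked efficiently as soon as episodes last longer than $n/\log2$ tests, the information theoretic threshold of Theorem \ref{thm:static}. At a lifetime of $n/(\log2)^2$ tests, all of which separate decoding would need, $x^*\approx0.59$. Our tracker then already lists about $41\%$ of the current defectives.

We end by optimising the design. Let
\[
x_{\mathrm{opt}}=\limsup_{\tau\to\infty}\,\limsup_{N\to\infty}\,\inf\err_\tau,
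\]
where the infimum is over all designs and trackers.

\begin{thm}\label{thm:slow}
Let $L=L_1/\rho$, where $L_1>0$ has a fixed law with mean one. As $\rho\to0$:

(i) For $q>0$,
\[
x^*\sim\frac{\rho}{c_\alpha},\qquad x_{\mathrm{opt}}\sim\frac{\rho}{2\bar c}.
\]

(ii) For $q=0$,
\[
x^*\sim\frac{e^\alpha\rho}{\alpha(1-u)\log(1/\rho)},\quad x_{\mathrm{opt}}\sim\frac{e\rho}{2(1-u)\log(1/\rho)}.
\]
The same holds if $x_{\mathrm{opt}}$ is defined with lower limits.
\end{thm}
\begin{IEEEproof}
Taking $\ell=0$ gives $\psi\leq\rho$. Given $\epsilon\in(0,1)$, choose $v>0$ with $\PP(L_1\leq v)\leq\epsilon/2$. If $\PP(L\leq\ell)\geq\epsilon$, then $m(\ell)\geq v\epsilon/2$, and so $I(m(\ell))>\rho$ for small $\rho$. Hence $\psi\sim\rho$, and Lemma \ref{lem:curve} gives $x^*\sim\rho/(c_\alpha\lambda(\rho))$.

Put $y=\rho/(\bar c\lambda(\rho))$. We must show that $x_{\mathrm{opt}}\sim y/2$. We have $\int_0^y\PP(L_1>x)\,dx\sim y$, and $\int_0^y\bar I(x)\,dx\sim\rho y/2$ by Lemma \ref{lem:curve}. So the lower bound follows from Lemma \ref{lem:any}.

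For the upper bound, split the items into $r$ groups, as equally as possible. Split each period of length $\delta$ into $r$ equal slots, one for each group. In its slot, a group is tested alone, with Bernoulli pools of parameter $\alpha r/K$. Each group is an instance of Definition \ref{def:model} with $N/r$ and $K/r$ in place of $N$ and $K$. In its own unit of time, $n/r$ tests, each of its slots is a cell of length $\delta$. Hence Lemmas \ref{lem:flag} and \ref{lem:score} apply to these slots.

Suppose that $2\rho\delta\leq1$ and $\delta g(2\rho\delta)>1$. After each slot we compute a set close to the set of items of its group with an episode covering the slot. To do so, take the set from the group's previous slot, and retain the items flagged in the present one. For the first slot, start from the group's part of $S(0)$. The result is close to the set of items with an episode covering a fixed interval of length at most $2\delta$, in the original units. The corresponding types have measure at least $1-2\rho\delta$. We may therefore apply Lemma \ref{lem:score} to the present slot alone, and keep the flagged items that pass.

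Now list the union of the latest sets of all the groups, cut to $K$ items. Apart from $o(K)$ items, we miss only episodes that began after the start of their group's last completed slot, or after time $0$ if there is none. In the long run, the time since that start averages $\delta(1/2+1/r)$. Thus $x_{\mathrm{opt}}\leq\rho\delta(1/2+1/r)$.

By Lemma \ref{lem:curve}, $\delta=(1+\epsilon)/(c_\alpha\lambda(\rho))$ meets our two conditions for small $\rho$. Finally let $\epsilon\to0$, $r\to\infty$ and $c_\alpha\to\bar c$.
\end{IEEEproof}

A similar factor of two separates randomised from cyclic scheduling in work on the age of information \cite{Kadota}.

Since $\rho K$ episodes start per unit time, an error $x$ means that an episode is active but unlisted for $nx/\rho$ tests on average. With false positives, this delay stays of order $K\log(N/K)$ however slow the turnover, and whatever the design. Without them, the Bernoulli design with $\alpha=1$ achieves a delay asymptotic to
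\begin{equation}
\frac{eK\log(N/K)}{(1-u)\log(1/\rho)} .
\end{equation}
This has the form of the expression $eK(1+\log(N-K)/\log K)$ given in \cite{SJ} for $u=0$, with $\log(1/\rho)$ in the role of $\log K$.

\section{Conclusions}

We have determined how much of a changing defective set can be known from a stream of noisy Bernoulli tests. The answer \eqref{eq:main} holds for every lifetime distribution of finite mean, and it is attained by adding belief propagation messages over a sliding window. When turnover is slow, testing groups of items in rotation halves the error, and no nonadaptive design does better. False positives do change the order of the answer, as suggested in \cite{SJ}, when the quantity measured is the detection delay.

Our results let $N\to\infty$ at a fixed horizon, and do not say how long a tracker stays accurate at finite $N$. The efficient tracker uses a known or empty initial state, so it leaves the static computational gap open. We have found the optimum over all designs only as $\rho\to0$, and it would be interesting to determine it at every rate of turnover.

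\end{document}
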